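# Consistent Denoisers and the Score Fokker–Planck Equation: A Short Proof of Their Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser is consistent if it predicts the mean output of the sampler that it drives. Lai et al. (2023b) related this property to the score Fokker–Planck equation by an equivalence theorem. We give a short, direct proof of that theorem. The idea is to follow a positive exponential built from the denoiser, so that Fatou's lemma and Jensen's inequality replace the martingale theory of the earlier proof. For gradient fields, no Lipschitz, growth or moment assumption is needed. We also treat fields that are not gradients, and show by examples that they require a different statement.

## 1. Introduction

Diffusion models (Sohl-Dickstein et al., 2015; Ho et al., 2020; Song et al., 2021) generate data by running a stochastic differential equation (SDE) backward in time with a learned drift. The exact drift obeys identities that a trained network may violate, and two of them have been used as regularizers. One asks the denoiser to agree with the average of its own samples (Daras et al., 2023). The other asks the score to solve the score Fokker–Planck equation, or score FPE (Lai et al., 2023a). The main theorem of Lai et al. (2023b, Theorem 4.2) states that the two requirements are equivalent.

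The delicate direction leads from the equation to consistency. The equation only makes the denoiser a *local* martingale along the sampler, and the earlier proof uses global assumptions and moment estimates to obtain a true martingale. We avoid this step. We bound the moment generating function of the sample from above, and the bound is tight enough at the origin to determine the mean.

The statement itself needs one clarification. Lai et al. (2023b) use two forms of the score FPE interchangeably. The forms agree for gradient fields, which is what scores are. For other fields they differ, and the printed statement can fail (Appendix A). Our Theorem 4.1 is the printed statement for gradient fields. Proposition 4.2 covers arbitrary fields, with the form of the equation that the earlier proof reaches and under a weaker condition than that proof uses.

## 2. Background

We work with the variance exploding SDE of Song et al. (2021). The noise level $\sigma^2$ is continuous and nondecreasing on $[t_0,T]$, and smooth and positive on $(t_0,T]$. We put $g^2=d\sigma^2/dt$.

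A *smooth denoiser* is a continuous map $h:\mathbb R^D\times[t_0,T]\to\mathbb R^D$ that is smooth for $t>t_0$. Its *induced score* $s$ is defined for $t>t_0$ by Tweedie's relation

$$h(x,t)=x+\sigma^2(t)\,s(x,t).$$

All differential equations below are read on $t>t_0$. We call $s$ *conservative* if each $s(\cdot,t)$ is a gradient. In that case $s=\nabla\phi$ for the smooth function $\phi(x,t)=\int_0^1x\cdot s(\theta x,t)\,d\theta$.

The *sampler* started at $(x,t)$ solves

$$dX_r=-g^2(r)\,s(X_r,r)\,dr+g(r)\,d\bar w_r,\qquad X_t=x, \tag{1}$$

as $r$ decreases from $t$ to $t_0$, where $\bar w$ is a reverse-time Wiener process. The definition of consistency presupposes that the sampler produces a sample. As in the earlier work, we therefore take Eq. (1) to have a solution with continuous paths on $[t_0,t]$ from every starting point. We write $\mathbb E$ for expectation under this solution.

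We use two textbook facts (Øksendal, 2003, Chapter 7). A *box* at $(x,t)$ is a set $\{z:|z-x|<R\}\times(t',t]$ with $R>0$ and $t_0<t'<t$. Let $\tau\in[t',t)$ be the time at which $(X_r,r)$ first leaves the box as $r$ decreases.

**Strong Markov property.** Given the path from time $t$ down to $\tau$, the rest of the path is a sampler started at $(X_\tau,\tau)$. This applies because the drift is locally Lipschitz for $r>t_0$, so solutions are unique.

**Dynkin's formula.** Put

$$\mathcal Af=\partial_tf-g^2\,s\cdot\nabla f-\tfrac12g^2\Delta f,$$

acting componentwise on vector fields. For every $f$ that is smooth on $\mathbb R^D\times(t_0,T]$,

$$f(x,t)-\mathbb E f(X_\tau,\tau)=\mathbb E\int_\tau^t\mathcal Af(X_r,r)\,dr. \tag{2}$$

This is the expectation of Itô's formula. The stochastic integral has mean zero because its integrand $g\nabla f$ is bounded on the box.

## 3. Consistency-type models

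### 3.1. Consistent diffusion models (Daras et al., 2023)

**Definition 3.1 (Consistent SDE-denoiser).** The denoiser $h$ is *consistent* if, for every starting point $(x,t)$, the sample $X_{t_0}$ is integrable and $\mathbb E X_{t_0}=h(x,t)$.

If the sampler is replaced by the probability flow ODE, the endpoint is deterministic and the definition becomes $h(x(t),t)=x(t_0)$. This is the condition behind the consistency models of Song et al. (2023). That observation is Theorem 4.1 of Lai et al. (2023b), and it needs no simplification.

### 3.2. FP-Diffusion (Lai et al., 2023a)

The *score FPE* is

$$\partial_ts=\tfrac12g^2\,\nabla\big(\operatorname{div}s+|s|^2\big). \tag{3}$$

If $s$ is conservative, its Jacobian is symmetric. Then $\nabla\operatorname{div}s=\Delta s$ and $\nabla|s|^2=2(s\cdot\nabla)s$, so Eq. (3) is the same as

$$\mathcal As=0. \tag{4}$$

Up to scaling, Eq. (4) is the viscous Burgers system. See Hopf (1950) and Cole (1951), and Sarkar (2026) for its role in diffusion models.

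### 3.3. Earlier proofs

Daras et al. (2023) characterize consistency by a reverse martingale property and derive Eq. (4) from it with Itô's formula. Their main theorem assumes a conservative score (their Property 2).

Lai et al. (2023b) add the converse. They combine that characterization with a proposition saying that a solution of an SDE with Lipschitz, linearly growing coefficients is a martingale exactly when its drift vanishes (their Proposition A.3). These are the only proofs we know of. Table 1 compares the ingredients with ours.

**Table 1.** What each proof uses besides Itô's formula, the Markov property and calculus.

| | Lai et al. (2023b) | Theorem 4.1 |
|---|---|---|
| Consistency ⇒ FPE | Reverse martingale characterization; constancy of continuous local martingales of bounded variation | A function of fixed sign has a nonzero integral |
| FPE ⇒ consistency | Reverse martingale characterization; $L^2$ estimates for SDEs; $L^2$ criterion for true martingales | Fatou's lemma; Jensen's inequality |
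| Global bounds assumed | Lipschitz continuity and linear growth | None |

## 4. Relation of the two notions

### 4.1. Conservative scores

**Theorem 4.1 (Consistency is equivalent to the score FPE).** *Let $h$ be a smooth denoiser with $h(x,t_0)=x$ for all $x$, and let its induced score $s$ be conservative. Then $h$ is consistent if and only if $s$ satisfies Eq. (3).*

*Proof.* **Consistency implies the FPE.** Since $\mathcal Ax=-g^2s$ and $\mathcal A(\sigma^2s)=g^2s+\sigma^2\mathcal As$, we have

$$\mathcal Ah=\sigma^2\mathcal As. \tag{5}$$

By consistency and the strong Markov property, $\mathbb Eh(X_\tau,\tau)=\mathbb EX_{t_0}=h(x,t)$ for every box at $(x,t)$. So Eq. (2) gives $\mathbb E\int_\tau^t\mathcal Ah(X_r,r)\,dr=0$. If a component of $\mathcal Ah$ were nonzero at $(x,t)$, it would keep its strict sign on a small box, and this expectation could not vanish. Hence $\mathcal As=0$, which is Eq. (3).

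**The FPE implies consistency.** With $s=\nabla\phi$, Eq. (3) says that

$$\rho:=\partial_t\phi-\tfrac12g^2\big(\Delta\phi+|s|^2\big)$$

does not depend on $x$. For $a\in\mathbb R^D$ define

$$K_a(x,t):=\int_0^1a\cdot h\big(x+\theta\sigma^2(t)a,\,t\big)\,d\theta. \tag{6}$$

This function is continuous up to $t_0$, and $K_a(x,t_0)=a\cdot x+\frac12\sigma^2(t_0)|a|^2\ge a\cdot x$. For $t>t_0$, put $y=x+\sigma^2a$ and omit the time argument. Then

$$
\begin{aligned}
K_a&=a\cdot x+\tfrac12\sigma^2|a|^2+\phi(y)-\phi(x),\\
\nabla K_a&=a+s(y)-s(x),\\
\partial_tK_a&=\tfrac12g^2\big(|a+s(y)|^2-|s(y)|^2\big)+(\partial_t\phi)(y)-(\partial_t\phi)(x).
\end{aligned}
$$

Also $\Delta K_a=\Delta\phi(y)-\Delta\phi(x)$, and therefore

$$e^{-K_a}\mathcal Ae^{K_a}=\partial_tK_a-\tfrac12g^2\big(\Delta K_a+|\nabla K_a+s(x)|^2-|s(x)|^2\big)=\rho(y)-\rho(x)=0.$$

Start the sampler at $(x,t)$ with $t>t_0$. By Eq. (2), $\mathbb Ee^{K_a(X_\tau,\tau)}=e^{K_a(x,t)}$ for every box. Enlarge the boxes so that $R\to\infty$ and $t'\to t_0$. The paths are continuous, so $(X_\tau,\tau)\to(X_{t_0},t_0)$, and Fatou's lemma gives

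$$\mathbb E\,e^{a\cdot X_{t_0}}\le e^{K_a(x,t)}\qquad\text{for all }a\in\mathbb R^D. \tag{7}$$

In particular $X_{t_0}$ is integrable, and Jensen's inequality yields $a\cdot\mathbb EX_{t_0}\le K_a(x,t)$. Replace $a$ by $\varepsilon a$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. By Eq. (6),

$$a\cdot\mathbb EX_{t_0}\le a\cdot h(x,t).$$

This holds for both $a$ and $-a$, so $\mathbb EX_{t_0}=h(x,t)$. ∎

The function $K_a$ has a familiar meaning. For the exact denoiser it is the cumulant generating function of the clean sample given the noisy one, and differentiating it at $a=0$ is the usual derivation of Tweedie's formula (Efron, 2011). The shift $x\mapsto x+\sigma^2a$ is the Galilean symmetry of the heat equation. It also describes the scores of linearly tilted distributions (see McDonald, 2026, and the references there). The identity $\mathcal Ae^{K_a}=0$ combines this symmetry with the Cole–Hopf transform and the $h$-transform of Doob (1957).

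The small-box argument is the standard derivation of a backward Kolmogorov equation. The last step is the familiar proof that a sub-Gaussian bound forces a variable to be centered. Our contribution is to combine these ideas through Eq. (7), which makes the martingale criteria and moment estimates unnecessary.

### 4.2. Non-conservative fields

For a general field, Eq. (4) is the appropriate equation, and it is the one at which the proof of Lai et al. (2023b) arrives. The argument above already contains this version.

**Proposition 4.2.** *Let $h$ be any smooth denoiser with $h(x,t_0)=x$ for all $x$. If $h$ is consistent, then $s$ satisfies Eq. (4). The converse holds provided that, from every starting point,*

$$\mathbb E\sup_{t_0\le r\le t}|h(X_r,r)|<\infty. \tag{8}$$

*Proof.* The first half of the proof of Theorem 4.1 reaches $\mathcal As=0$ without using conservativity. Conversely, if $\mathcal As=0$, then Eqs. (5) and (2) give $h(x,t)=\mathbb Eh(X_\tau,\tau)$ for every box. Enlarge the boxes as before and apply dominated convergence. ∎

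The earlier proof applies its Proposition A.3 to the process $h(X_r,r)$, and so requires that process to solve an SDE with linearly growing coefficients. Such a solution has a square-integrable supremum (Karatzas and Shreve, 1991, Problem 5.3.15), so Eq. (8) holds in that setting. This estimate serves only to compare hypotheses and is not used in either proof above.

## 5. Conclusion

Both directions of the equivalence follow from Dynkin's formula on a bounded box. Applied to the denoiser on small boxes, it gives the score FPE. Applied to the positive function $e^{K_a}$ on large boxes, it gives consistency, with no bound on the growth of the score. For non-conservative fields, the equation must be taken in its Burgers form and an integrability condition is needed.

## Appendix A. Necessity of the hypotheses

The proofs above do not depend on this appendix. Throughout, $D=2$, $t_0=0$ and $\sigma^2(t)=t$. Each $h=x+ts$ below is smooth on $\mathbb R^2\times[0,T]$ and satisfies $h(x,0)=x$.

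### A.1. Both directions of Theorem 4.1 fail without conservativity

Let $s=(x_2,0)$. The second coordinate of the sampler is a Brownian motion started at $x_2$, and it is the drift of the first coordinate. Hence $\mathbb EX_0=(x_1+tx_2,\,x_2)=h(x,t)$, so $h$ is consistent. However, the left side of Eq. (3) is $0$ and the right side is $(0,x_2)$.

Now let $T=1$ and $s=(x_2,\,x_2\tan t)$. The drift is linear, so the sampler exists. Both sides of Eq. (3) equal $(0,\,x_2\sec^2t)$. However, the first component of $\mathcal As$ is $-x_2\tan t$, so $h$ is not consistent by Proposition 4.2.

### A.2. The converse in Proposition 4.2 fails without Eq. (8)

Let $T=4$ and $s=(v(x_2,t),0)$, where

$$v(z,t)=\operatorname{Re}\Big[(t-2-i)^{-1/2}\exp\Big(-\frac{z^2}{2(t-2-i)}\Big)\Big].$$

This is the real part of a heat kernel shifted by a complex time. It is smooth and solves $\partial_tv=\frac12\partial_z^2v$. Since $(s\cdot\nabla)s=0$, Eq. (4) holds. The sampler exists, because its second coordinate $X^{(2)}$ is a Brownian motion and its first is obtained by integration.

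Start the sampler at $x=0$, $t=4$. Put $V_r=v(X^{(2)}_r,r)$, and let $B_r$ be the Brownian part of the first coordinate. Then

$$h_1(X_r,r)=B_r+\int_r^4V_u\,du+rV_r.$$

Suppose that $h$ is consistent. The Markov property gives $\mathbb E|h_1(X_r,r)|\le\mathbb E|X_0|$, so $Z_r:=|h_1(X_r,r)|+|B_r|$ has expectation bounded uniformly in $r$. For $1\le r\le4$ we have $|V_r|\le Z_r+\int_r^4|V_u|\,du$. Grönwall's inequality, applied to each path, gives

$$|V_1|\le Z_1+e^3\int_1^4Z_u\,du,$$

and so $\mathbb E|V_1|<\infty$.

On the other hand, $v(z,1)=c\,e^{z^2/4}\cos(z^2/4+\beta)$ for real constants $c>0$ and $\beta$, while $X_1^{(2)}\sim\mathcal N(0,3)$. Thus $\mathbb E|V_1|$ is a positive multiple of

$$\int_{\mathbb R} e^{z^2/12}\,\big|\cos(z^2/4+\beta)\big|\,dz=\infty.$$

This contradiction shows that $h$ is not consistent.
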